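# Optimal rates for the spectral distribution and other spectral means of irregularly located spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency domain tests of spatial covariance can be built from correlations or from the normalized spectral distribution, and simulations have favored the latter. We ask whether the spectral distribution is in fact easier to learn from randomly located data. We consider stationary Gaussian fields on $\mathbb R^d$, $d\ge2$, with smooth spectral densities of order $|\omega|^{-d-\alpha}$ for a known $\alpha\in(0,2)$, sampled on a growing region with any amount of infill. For every bounded estimating function, we determine the minimax risk of the corresponding spectral mean up to constants, and attain it without knowing the density of the sites. Without infill, a correlation has rate $n^{-\alpha/(2\alpha+d)}$. A value of the spectral distribution has the faster rate $n^{-\min\{\alpha/d,\,(\alpha+1)/(2\alpha+d+1)\}}$, with an additional logarithmic factor at the elbow $\alpha=(\sqrt{8d+1}-1)/4$. Measurement error removes this advantage. Neither rate is parametric, and we give a necessary and sufficient condition on an estimating function for the parametric rate to hold without infill.

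*Keywords:* infill sampling; minimax risk; spectral distribution; spectral moment conditions; stochastic sampling

## 1. Introduction

For a regularly sampled, weakly dependent time series, correlations and the spectral distribution function can both be estimated at the parametric rate [3,6]. Random sampling locations change the problem. The frequency domain becomes all of $\mathbb R^d$, and the periodogram carries a noise component that does not decay with frequency [1,12,16]. A spectral mean that involves arbitrarily high frequencies may then be hard to estimate.

Van Hala, Bandyopadhyay, Lahiri and Nordman [18] test isotropy and separability through two families of such means. For a process with spectral density $\phi$, these are

$$\Phi^0(t)=\int_{(-\infty,t]}\phi\Big/\int\phi\qquad\text{and}\qquad \rho(h)=\int\cos(h\cdot\omega)\phi(\omega)\,d\omega\Big/\int\phi .$$

They report that tests based on $\Phi^0$ had more power than tests based on $\rho$, and they leave the choice of estimating functions open. We ask whether the data really carry more information about $\Phi^0$ than about $\rho$, and more generally how accurately each spectral mean can be estimated.

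We answer this for nondifferentiable Gaussian fields in dimension $d\ge2$, under the conditions of Section 2.1. Namely, we obtain

(a) the minimax rate for $\Phi^0(t)$, which has an elbow at the smoothness $\alpha$ solving $2\alpha^2+\alpha=d$;

(b) the minimax rates for $\rho(h)$ and for the isotropy contrast used in [18], showing that $\rho(h)$ is the hardest of the three, and that $\Phi^0(t)$ becomes just as hard under measurement error;

(c) a formula, up to constants, for the minimax risk of every bounded spectral mean at every rate of infill;

(d) an explicit characterization of the estimating functions that allow the parametric rate without infill.

The main idea is that information is governed by pairs of sites, with weights that reflect how well a value is predicted by its neighbors. An orthant is sensitive to very short lags, where increments have small variance. A correlation depends on a single fixed lag, where no such gain is available.

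The paper is organized as follows. Section 2 gives the sampling scheme and the estimator. Sections 3 and 4 treat the particular spectral means, and Section 5 states the general result. Section 6 contains the proofs and Section 7 concludes.

We close this section with some background. Kernel estimators of covariances at random sites were studied in [7,11], and Fourier domain statistics in [1,5,12,16,18]. These works analyze particular procedures. Minimax rates for the spectral density at a point are known on grids [10]. Castruccio [2] gives efficiency bounds for finitely many high-frequency parameters on a fixed domain, and notes that a spectral moment estimator loses accuracy at random sites. We know of no earlier minimax result for $\Phi^0$, or for general spectral means, at random sites.

Several of our tools are borrowed. Describing a minimax risk by a modulus, and choosing an estimator by convex optimization, follow Donoho [4] and Juditsky and Nemirovski [9]. Close pairs of design points are exploited for variance estimation in [14]. Bounding a covariance matrix below through compactly supported kernels is a device from scattered data interpolation [13].

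## 2. Preliminaries

### 2.1. Spatial sampling scheme

As in [18], a process $Z$ is observed at sites $s_i=\lambda X_i$, $i=1,\dots,n$, where $\lambda=\lambda_n$. The typical spacing between sites is

$$\ell=\lambda n^{-1/d}.$$

Pure increasing domain (PID) sampling means that $\ell$ has a positive finite limit. Mixed increasing domain (MID) sampling means that $\ell\to0$.

Put $\phi_\alpha(\omega)=(1+|\omega|^2)^{-(d+\alpha)/2}$. For a real even $C^d$ function $\delta$, let $\|\delta\|_\alpha$ be the least $C$ such that $\delta$ and its partial derivatives of order at most $d$ are bounded in absolute value by $C\phi_\alpha$. Write $\mathcal B=\{\delta:\|\delta\|_\alpha\le1\}$. Fix $L\ge\|\phi_\alpha\|_\alpha+1$ and let

$$\mathcal F=\{\phi:\ \|\phi\|_\alpha\le L,\ \phi\ge\phi_\alpha/L\}.$$

We assume the following.

**(R.1)** The $X_i$ are i.i.d. and independent of $Z$. Their density $f$ on $(-1/2,1/2]^d$ is bounded, and is bounded away from zero on some cube $Q_0$.

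**(R.2)** $\lambda\to\infty$ and $\sup_n\ell<\infty$.

**(R.3)** $d\ge2$, $0<\alpha<2$, and $Z$ is a mean zero stationary Gaussian field with spectral density $\phi\in\mathcal F$.

For large $L$, the class $\mathcal F$ contains any given Matérn model of smoothness $\alpha/2$, with or without geometric anisotropy. The exponential model has $\alpha=1$.

### 2.2. Spectral means and their estimation

For a bounded measurable $G$, the moment condition $\int(G-\theta)\phi=0$ defines the parameter $\theta_G=\int G\phi/\int\phi$. Only the even part of $G$ matters, and we assume that this part is not almost everywhere constant. The minimax risk is

$$R_n(G)=\inf_{\hat\theta}\sup_{\phi\in\mathcal F}E|\hat\theta-\theta_G|,$$

where the expectation includes the sites. Constants in $\asymp$ may depend on $d,\alpha,L,f,\sup_n\ell$ and $G$.

One procedure attains all the rates for error-free data. For a real $n\times n$ matrix $A$, put

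$$T_A=\sum_{j,l}A_{jl}Z(s_j)Z(s_l),\qquad \tilde A(\omega,\nu)=\sum_{j,l}A_{jl}e^{i\omega\cdot s_j-i\nu\cdot s_l},$$

$$b(A)=\sup_{\delta\in\mathcal B}\Big|\int\{\tilde A(\omega,\omega)-G(\omega)\}\delta(\omega)\,d\omega\Big|,\qquad v(A)^2=\iint|\tilde A(\omega,\nu)|^2\phi_\alpha(\omega)\phi_\alpha(\nu)\,d\omega\,d\nu .$$

Given the sites, $T_A$ estimates $\int G\phi$ with bias at most $Lb(A)$ and variance at most $2L^2v(A)^2$.

Let $\hat A$ minimize the convex function $b+v$ to within $1/n$. Searching over rational matrices makes this choice measurable. The estimator $\hat\theta_G$ is $T_{\hat A}$ divided by the corresponding statistic for $G\equiv1$, truncated to $[-\|G\|_\infty,\|G\|_\infty]$. It is set to zero if the denominator is not positive. It uses $\alpha$, but not $f$, $L$ or the sampling regime.

**Remark 1.** By Chebyshev's inequality, the interval $T_{\hat A}\pm L\{b(\hat A)+(2/a)^{1/2}v(\hat A)\}$ covers $\int G\phi$ with probability at least $1-a$ for every configuration of sites. It therefore gives a finite-sample test of a spectral moment condition.

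## 3. Estimating the spectral distribution

Define

$$\beta=\frac{\alpha+1}{2\alpha+d+1},\qquad \alpha_d=\frac{\sqrt{8d+1}-1}{4}.$$

**Theorem 1 (PID or MID cases).** *Suppose (R.1)–(R.3) hold and fix $t\in\mathbb R^d$. The minimax risk for $\Phi^0(t)$ is of exact order*

$$\lambda^{-d/2}+\ell^{\alpha}\times\begin{cases}n^{-\alpha/d},&\alpha<\alpha_d,\\ n^{-\beta}(\log n)^{1-\beta},&\alpha=\alpha_d,\\ n^{-\beta},&\alpha>\alpha_d.\end{cases}$$

For $\alpha<\alpha_d$, the second term has the order of the variogram at the smallest distance between sites, $\ell n^{-1/d}$. It reflects how the spectral mass at frequencies beyond the reach of every pair is divided among orthants.

For $\alpha>\alpha_d$, the difficulty comes from mass near the faces of the orthant. This mass is seen only by pairs of sites nearly aligned with a coordinate axis. At $\alpha=\alpha_d$, all scales between the smallest and the typical spacing contribute equally.

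In the plane the elbow is at $(\sqrt{17}-1)/4\approx0.78$. In three dimensions it falls exactly at the exponential model, where the PID rate is $n^{-1/3}(\log n)^{2/3}$. Since $\beta<1/2$, the PID rate is never parametric.

## 4. Correlations and isotropy contrasts

### 4.1. Results

Let $F_j(t)=\int_{\omega_j\le t}\phi/\int\phi$ be the $j$th marginal spectral distribution. When $d=2$, evenness of $\phi$ gives

$$\Phi^0(t,-t)-\Phi^0(-t,t)=F_1(t)-F_2(t).$$

This is the contrast used to test isotropy in the simulations of [18].

**Theorem 2 (PID or MID cases).** *Suppose (R.1)–(R.3) hold.*

(i) *For fixed $h_0\ne0$, the minimax risk for $\rho(h_0)$ is of exact order $\lambda^{-d/2}+\ell^\alpha n^{-\alpha/(2\alpha+d)}$.*

(ii) *For fixed $t>0$, the minimax risks for $F_1(t)$ and for $F_1(t)-F_2(t)$ are of exact order $\lambda^{-d/2}+(\ell^{d+2\alpha}/n)^{\beta}$.*

Both $\alpha/d$ and $\beta$ exceed $\alpha/(2\alpha+d)$. Hence the spectral distribution is strictly easier to estimate than a correlation, unless the infill is heavy enough for both to reach $\lambda^{-d/2}$. This advantage depends on exact observations.

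**Theorem 3 (PID or MID cases).** *Suppose (R.1)–(R.3) hold, and each observation carries an independent $N(0,\varsigma^2)$ error with fixed $\varsigma>0$. For fixed $t\in\mathbb R^d$ and $h_0\ne0$, the minimax risks for $\Phi^0(t)$ and $\rho(h_0)$ are both of exact order*

$$\lambda^{-d/2}+(\ell^d/n)^{\alpha/(2\alpha+d)}.$$

*The lower bound holds with $\varsigma$ known, and the estimator does not use $\varsigma$.*

### 4.2. Illustration

Table 1 evaluates these theorems for $d=2$ and $\alpha=1$, which covers the planar exponential model.

**Table 1.** Minimax rates for $d=2$ and $\alpha=1$

| Parameter | PID rate | Order of $n$ necessary and sufficient for the rate $\lambda^{-1}$ |
|---|---|---|
| $F_1(t)-F_2(t)$ | $n^{-2/5}$ | $\lambda^{13/6}$ |
| $\Phi^0(t)$ | $n^{-2/5}$ | $\lambda^{20/9}$ |
| $\rho(h_0)$ | $n^{-1/4}$ | $\lambda^{8/3}$ |
| $\Phi^0(t)$ or $\rho(h_0)$, with measurement error | $n^{-1/4}$ | $\lambda^{3}$ |

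The ordering agrees with the experience reported in [18]. Our statements concern all estimators, however, and do not give the power of those particular tests.

## 5. Extensions to general estimating functions

For an even integrable $\delta$, write $\sigma_\delta(h)=\int\cos(h\cdot\omega)\delta(\omega)\,d\omega$. Let $\mathcal V=\{\delta:\|\delta\|_\alpha<\infty,\ \int\delta=0\}$, and define

$$w(h)=(|h|\wedge\ell)^\alpha,\qquad \varepsilon_n=(\ell^d/n)^{1/2},\qquad J_n(\delta)=\varepsilon_n^{-1}\|\sigma_\delta/w\|_2,$$

$$m_n(G)=\sup\Big\{\int G\delta:\ \delta\in\mathcal V\cap\mathcal B,\ J_n(\delta)\le1\Big\}.$$

Here $\varepsilon_n^{-2}\,dh$ is the order of the number of pairs with lag in $dh$. The weight $w(h)$ is the order of the variance of an increment over distance $|h|\wedge\ell$.

**Theorem 4 (PID or MID cases).** *Suppose (R.1)–(R.3) hold. For every bounded measurable $G$ whose even part is not almost everywhere constant,*

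$$R_n(G)\asymp\lambda^{-d/2}+m_n(G).$$

*The lower bound holds with $f$ known, and $\hat\theta_G$ attains the upper bound.*

Thus the random design and the covariance matrix disappear from the problem, leaving a deterministic optimization. Under PID this yields an explicit criterion.

**Corollary 1 (PID case).** *Under the conditions of Theorem 4, with $G$ even and PID sampling, $R_n(G)=O(n^{-1/2})$ if and only if*

$$\int_{|u|>1}\int_{\mathbb R^d}|G(\omega+u)-2G(\omega)+G(\omega-u)|^2\,d\omega\,\frac{du}{|u|^{d+2\alpha}}<\infty. \tag{5.1}$$

*Equivalently, the inverse Fourier transform of $G$ agrees away from the origin with a function $k$ such that*

$$\int k(h)^2(|h|\wedge1)^{2\alpha}\,dh<\infty. \tag{5.2}$$

Square integrability of $G$ is sufficient, so indicators of bounded sets are always estimable at the parametric rate. It is not necessary. If $G(\omega)=Y(\omega/|\omega|)$ for a nonconstant even spherical harmonic $Y$, then $k$ is a nonzero multiple of $Y(h/|h|)|h|^{-d}$ [15, Chapter IV]. In that case (5.2) holds exactly when $\alpha>d/2$. In the plane, therefore, the even angular Fourier coefficients of the spectrum, which vanish under isotropy, are root-$n$ estimable exactly when $\alpha>1$.

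## 6. Theoretical development and proofs

Throughout, $n$ is large, $|G|\le1$, and $C,c$ are positive constants. We write $\hat k(\omega)=\int k(h)e^{-i\omega\cdot h}dh$, so that $\int\hat k\delta=\int k\sigma_\delta$ for even $\delta$. Since $0<\alpha<2$,

$$\int\min(1,r|\omega|)^2\phi_\alpha(\omega)\,d\omega\le Cr^\alpha,\qquad r>0. \tag{6.1}$$

### 6.1. The lower bound in Theorem 4

Let $\Sigma_\delta=[\sigma_\delta(s_j-s_l)]_{j,l}$, $\Sigma=\Sigma_{\phi_\alpha}$ and $W_\delta=\Sigma^{-1/2}\Sigma_\delta\Sigma^{-1/2}$. For $\delta\in\mathcal B$, the operator norm of $W_\delta$ is at most one.

**Lemma 6.1.** (i) *For $\delta\in\mathcal V$, $E\|W_\delta\|_F^2\le CJ_n(\delta)^2$.* (ii) *For a fixed compactly supported $\delta\in\mathcal B$, $\|W_\delta\|_F^2\le C\lambda^d$.*

*Proof.* (i) Let $r_i=\ell\wedge\min_{j\ne i}|s_i-s_j|$. Take a smooth positive definite function $\vartheta$ supported in the open unit ball, with $\vartheta(0)=1$. The covariance $\int_0^\ell u^{\alpha-1}\vartheta(h/u)\,du$ has spectral density

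$$(2\pi)^{-d}\int_0^\ell u^{\alpha+d-1}\hat\vartheta(u\omega)\,du\le C\phi_\alpha(\omega).$$

The matrix $[\vartheta((s_i-s_j)/u)]$ is positive semidefinite, and its $i$th row is the $i$th unit vector when $u\le r_i$. It therefore dominates $\operatorname{diag}(1\{u\le r_i\})$. Integrating over $u$ gives $\Sigma\succeq c\operatorname{diag}(r_i^\alpha)$. Since $\sigma_\delta(0)=0$,

$$\|W_\delta\|_F^2\le C\sum_{i\ne j}\sigma_\delta(s_i-s_j)^2(r_ir_j)^{-\alpha}.$$

Condition on $s_1,s_2$. Put $r=|s_1-s_2|\wedge\ell$ and $g(x)=|x|^{-\alpha}1\{|x|<r\}$. For $i=1,2$,

$$r_i^{-\alpha}\le r^{-\alpha}+\sum_{l\ge3}g(s_l-s_i),\qquad nEg(s_3-s_i)\le C\ell^{-d}r^{d-\alpha}\le Cr^{-\alpha},$$

where we used $\alpha<d$. Also,

$$g(x-s_1)g(x-s_2)\le(2/r)^\alpha\{g(x-s_1)+g(x-s_2)\}.$$

Expanding the product gives $E\{(r_1r_2)^{-\alpha}\mid s_1,s_2\}\le Cw(s_1-s_2)^{-2}$. The density of $s_1-s_2$ is at most $C\lambda^{-d}$, and $n^2\lambda^{-d}=\varepsilon_n^{-2}$. This proves (i).

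(ii) We use a standard argument; compare [8]. With $e_\omega=(e^{i\omega\cdot s_j})_j$, bounding the Frobenius norm by the operator and trace norms gives

$$\|W_\delta\|_F^2\le\operatorname{tr}W_{|\delta|}=\int|\delta(\omega)|\,e_\omega^*\Sigma^{-1}e_\omega\,d\omega.$$

Let $\chi\in C_c^\infty$ equal one on $[-1/2,1/2]^d$. For $a\in\mathbb C^n$,

$$\sum_ja_je^{i\omega\cdot s_j}=(2\pi)^{-d}\int\lambda^d\hat\chi(\lambda(u-\omega))\sum_ja_je^{iu\cdot s_j}\,du .$$

By Cauchy–Schwarz, its squared modulus is at most $C\lambda^da^*\Sigma a$ for $\omega$ in the support of $\delta$. Hence $e_\omega^*\Sigma^{-1}e_\omega\le C\lambda^d$ there. ∎

For $\delta\in\mathcal V\cap\mathcal B$ and $0<\epsilon\le1/2$, both $\phi_\alpha$ and $\phi_\alpha+\epsilon\delta$ lie in $\mathcal F$. Their values of $\theta_G$ differ by $\epsilon\int G\delta/\int\phi_\alpha$. The Kullback–Leibler divergence between the laws of the data is at most $\epsilon^2E\|W_\delta\|_F^2$.

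When two laws have divergence at most one, the minimax risk is at least a constant times the difference of their parameters [17, Theorem 2.2]. Part (i), with a small fixed $\epsilon$, thus gives $R_n(G)\ge cm_n(G)$.

Since the even part of $G$ is not constant, some compactly supported $\delta\in\mathcal V\cap\mathcal B$ has $\int G\delta\neq0$. Part (ii), with $\epsilon=c\lambda^{-d/2}$, gives $R_n(G)\ge c\lambda^{-d/2}$.

### 6.2. A key decomposition

Fix an even $\zeta\in C_c^\infty$ that equals one near the origin and vanishes outside a ball of radius $c_0$. Here $c_0$ is one eighth of the side of $Q_0$. Let $\kappa_M$ be the Schwartz function with $\sigma_{\kappa_M}(h)=\zeta(Mh)$. It has integral one and its other moments vanish. By Taylor's formula,

$$\|\phi-\phi*\kappa_{1/\lambda}\|_1\le C\lambda^{-d}\|\phi\|_\alpha. \tag{6.2}$$

Fix also an even $q\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,d+2$. Put $q_\ell=\ell^{-d}q(\cdot/\ell)$ and $\psi(\omega)=1-\hat q(\ell\omega)$. Then

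$$|\psi(\omega)|\le C\min(1,\ell|\omega|)^{d+2},\qquad\psi^2\phi_\alpha\le C\ell^{d+\alpha}. \tag{6.3}$$

Take $G$ even, and write $m=m_n(G)$ and $\|k\|_*=\||h|^\alpha k\|_2$. The next result splits $G$ into a constant, a low-frequency part, a high-frequency part at long lags, and a part at short lags.

**Proposition 6.2.** *There are a constant $|\bar G|\le C$ and even kernels $k_0,k_1,k_2$ such that*

$$H(\omega)=\bar G+\hat k_0(\omega)+\hat k_1(\omega)\psi(\omega)^2+\int k_2(h)\{1-\cos(h\cdot\omega)\}\,dh$$

*satisfies $\sup_{\phi\in\mathcal B}|\int(G-H)\phi|\le C(m+\lambda^{-d})$. The kernels $k_0,k_1$ are supported in $|h|\le c_0\lambda$, and $k_2$ is supported in $|h|\le C\ell$. The moments of $k_2$ of orders $2,\dots,d+1$ vanish, and*

$$\|\hat k_0\|_\infty\le C,\qquad\|k_0\|_2^2\le C\ell^{-d},\qquad\varepsilon_n\ell^\alpha\|k_1\|_2+\varepsilon_n\|k_2\|_*\le Cm .$$

*Proof.* On $\mathcal V$ we have $|\int G\delta|\le m\max\{\|\delta\|_\alpha,J_n(\delta)\}$. Embed $\mathcal V$ in $\mathcal V\times L^2$ by $\delta\mapsto(\delta,\varepsilon_n^{-1}\sigma_\delta/w)$, and apply the Hahn–Banach and Riesz theorems. This gives an even $k$ with

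$$\varepsilon_n\|kw\|_2\le m,\qquad\Big|\int G\delta-\int k\sigma_\delta\Big|\le m\|\delta\|_\alpha\quad(\delta\in\mathcal V). \tag{6.4}$$

For $\phi\in\mathcal B$, let $\phi_1=\psi^2\phi$, $\sigma_1=\sigma_{\phi_1}$ and

$$\delta=\phi_1*\kappa_{1/\lambda}-\sigma_1(0)\kappa_{1/\ell}.$$

We have $\|\phi_1\|_\alpha\le C$, $|\sigma_1(0)|\le C\ell^\alpha$ and $\|\kappa_{1/\ell}\|_\alpha\le C\ell^{-\alpha}$. Thus $\delta\in\mathcal V$ and $\|\delta\|_\alpha\le C$. Define

$$\bar G=\int G\kappa_{1/\ell},\qquad k_1=k\{\zeta(\cdot/\lambda)-\zeta(\cdot/\ell)\},\qquad k_3=k\zeta(\cdot/\ell).$$

By (6.2) and (6.4),

$$\int G\phi_1=\bar G\sigma_1(0)+\int k_1\sigma_1-\int k_3(h)\{\sigma_1(0)-\sigma_1(h)\}\,dh+O(m+\lambda^{-d}).$$

The bound on $k_1$ holds because $k_1$ vanishes for $|h|\le c\ell$.

Next,

$$\int G(1-\psi^2)\phi+\bar G\sigma_1(0)=\bar G\int\phi+\int(G-\bar G)(1-\psi^2)\phi.$$

Set $\hat k_0=\{(G-\bar G)(1-\psi^2)\}*\kappa_{1/\lambda}$. This kernel has the stated support and bounds. By (6.2), replacing the last integral by $\int\hat k_0\phi$ costs $O(\lambda^{-d})$.

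Finally, $1-\psi^2=\hat p$ for $p=2q_\ell-q_\ell*q_\ell$. Define

$$k_2(u)=-k_3(u)+\int k_3(h)\{\tfrac12p(u+h)+\tfrac12p(u-h)-p(u)\}\,dh .$$

The expression in braces is $O(\ell^{-d-2}|h|^2)$. The integral is therefore bounded by $C\ell^{-d/2-\alpha}\|k_3\|_*$ and is supported in $|u|\le C\ell$. Hence $\|k_2\|_*\le C\|k_3\|_*\le Cm/\varepsilon_n$. Direct integration gives

$$\int k_2(h)\{1-\cos(h\cdot\omega)\}\,dh=-\psi(\omega)^2\int k_3(h)\{1-\cos(h\cdot\omega)\}\,dh .$$

This supplies the last term of $H$. By (6.3), it also gives the vanishing moments of even order. Those of odd order vanish by symmetry. ∎

### 6.3. The upper bound in Theorem 4

It suffices to prove

$$E\inf_A\{b(A)+v(A)\}\le C(\lambda^{-d/2}+m). \tag{6.5}$$

Indeed, (6.5) bounds the error in estimating $\int G\phi$. The proof also applies to $G\equiv1$, for which $m=0$. Since $\int\phi$ is bounded below on $\mathcal F$, the error of the truncated ratio is at most a constant times the sum of these two errors.

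*Reduction to Poisson sites.* By (R.1), $f$ is a mixture in which the uniform law on $Q_0$ has some weight $p_0>0$. The sample thus contains the first $\mathrm{Bin}(n,p_0)$ terms of an i.i.d. uniform sequence on $\lambda Q_0$. Take instead an independent $\mathrm{Poisson}(np_0/2)$ number of terms, and divide them at random into four classes. This gives independent Poisson processes $S_1,\dots,S_4$ of intensity $\eta\asymp\ell^{-d}$.

These processes belong to the sample outside an event of probability $O(e^{-cn})$, on which we take $A=0$. It is therefore enough to exhibit a good matrix built from $S_1,\dots,S_4$. The estimator itself never has to identify these points.

Let $Q$ be concentric with $\lambda Q_0$ and have half its side. Put $V=|Q|$, so that $V\asymp\lambda^d$ and $\ell^{2d}/V\asymp\varepsilon_n^2$. All sums below involve only points of $\lambda Q_0$, so we may treat the $S_i$ as stationary on $\mathbb R^d$. We use the standard identity

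$$\operatorname{Var}\Big\{\eta^{-2}\sum_{x\in S_1,\,y\in S_2}F(x,y)\Big\}=\eta^{-1}\Big\|\int F\,dy\Big\|_2^2+\eta^{-1}\Big\|\int F\,dx\Big\|_2^2+\eta^{-2}\|F\|_2^2 . \tag{6.6}$$

For a random matrix $A$, define the subadditive quantity

$$e(A)=\{Ev(A)^2\}^{1/2}+E\int|\tilde A(\omega,\omega)-E\tilde A(\omega,\omega)|\,\phi_\alpha(\omega)\,d\omega .$$

If $E\tilde A(\omega,\omega)=H(\omega)$, then $E(b+v)\le e(A)+C(m+\lambda^{-d})$. For each of the four terms of $H$, we construct a statistic with that mean and with $e\le C(\lambda^{-d/2}+m)$. When a statistic is a sum of products of two linear forms in $Z$, its $\tilde A$ is found by substituting $e^{i\omega\cdot x}$ for $Z(x)$ in the first factor and $e^{-i\nu\cdot x}$ in the second.

*Step 1: the constant.* The statistic $(\eta V)^{-1}\sum_{x\in S_1\cap Q}Z(x)^2$ has

$$E\tilde A=V^{-1}\hat1_Q(\nu-\omega),\qquad\operatorname{Var}\tilde A=(\eta V)^{-1}.$$

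Since $\int|\hat1_Q|^2=(2\pi)^dV$, we get $e\le CV^{-1/2}$.

*Step 2: the kernels $k_0$ and $k_1$.* Consider

$$(\eta^2V)^{-1}\sum_{x\in S_1\cap Q,\ y\in S_2}k(x-y)Y(x)Y'(y).$$

For $k=k_0$, take $Y=Y'=Z$ and put $a=z=1$. For $k=k_1$, take

$$Y(x)=\eta^{-1}\sum_{x'\in S_3}q_\ell(x-x')\{Z(x)-Z(x')\},$$

define $Y'$ likewise from $S_4$, and put $a=\psi$ and $z(\omega)=\min(1,\ell|\omega|)$.

Let $Y_\omega$ denote $Y$ with $e^{i\omega\cdot x}$ in place of $Z(x)$. In both cases, for a compactly supported $g\in L^2$, the sum $\eta^{-1}\sum_{x\in S_1}g(x)Y_\omega(x)$ has mean $a(\omega)\int g(x)e^{i\omega\cdot x}dx$. Its variance is at most $C\ell^dz(\omega)^2\|g\|_2^2$. In the second case this follows from (6.6) and Young's inequality.

Applying these facts first conditionally on $(S_2,S_4)$, and then to $(S_2,S_4)$, gives

$$E\tilde A=V^{-1}a(\omega)a(\nu)\hat k(\nu)\hat1_Q(\nu-\omega),$$

$$\operatorname{Var}\tilde A\le\frac CV\Big\{\ell^dz(\omega)^2a(\nu)^2\hat k(\nu)^2+\ell^dz(\nu)^2a(\omega)^2\varrho(\omega)+\ell^{2d}z(\omega)^2z(\nu)^2\|k\|_2^2\Big\}.$$

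Here $\varrho(\omega)=V^{-1}\|k*(1_Qe^{i\omega\cdot(\cdot)})\|_2^2$. By Plancherel's theorem, $\varrho\le\|\hat k\|_\infty^2$ and $\int\varrho=(2\pi)^d\|k\|_2^2$.

In the first case these formulas yield

$$e^2\le CV^{-1}(\|\hat k\|_\infty^2+\ell^{2d}\|k\|_2^2), \tag{6.7}$$

which is $O(V^{-1})$ for $k_0$.

In the second case we use $a^2\phi_\alpha\le C\ell^{d+\alpha}$ and $\int z^2\phi_\alpha\le C\ell^\alpha$. These give $Ev^2\le CV^{-1}\ell^{2d+2\alpha}\|k_1\|_2^2$. They also give $\int z^2a^2\phi_\alpha^2\le C\ell^{d+2\alpha}$. By Cauchy–Schwarz, the integral of the standard deviation of $\tilde A(\omega,\omega)$ against $\phi_\alpha$ is then at most $CV^{-1/2}\ell^{d+\alpha}\|k_1\|_2$. Thus $e\le C\varepsilon_n\ell^\alpha\|k_1\|_2\le Cm$.

*Step 3: variance at short lags.* For a real $k$ supported in $|h|\le r\le C\ell$, let

$$U(k)=(2\eta^2V)^{-1}\sum_{x\in S_1\cap Q,\ y\in S_2}k(x-y)\{Z(x)-Z(y)\}^2,\qquad I=\int|h|^\alpha|k|\le Cr^{d/2}\|k\|_* .$$

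Whenever $|\varphi(x,y)|\le\bar\varphi(x-y)$, (6.6) and Cauchy–Schwarz give

$$\operatorname{Var}\Big\{(\eta^2V)^{-1}\sum_{x\in S_1\cap Q,\ y\in S_2}k(x-y)\varphi(x,y)\Big\}\le C\varepsilon_n^2\|k\bar\varphi\|_2^2 . \tag{6.8}$$

Take $\bar\varphi(h)=\min(2,|\omega||h|)\min(2,|\nu||h|)$. By (6.1), the integral of $\operatorname{Var}\tilde A$ against $\phi_\alpha(\omega)\phi_\alpha(\nu)$ is at most $C\varepsilon_n^2\|k\|_*^2$.

The mean is

$$E\tilde A=V^{-1}\hat1_Q(\nu-\omega)B(\omega,\nu),\qquad B=\tfrac12\int k(h)(1-e^{-i\omega\cdot h})(1-e^{i\nu\cdot h})\,dh .$$

Suppose that $|B|^2\phi_\alpha(\omega)\phi_\alpha(\nu)\le\Psi(\nu)$ whenever $|\nu|\le|\omega|$. By symmetry, the mean then contributes at most $CV^{-1}\int\Psi$ to $Ev^2$. We always have

$$|B|^2\le CI^2|\omega|^\alpha\min(|\nu|^\alpha,\ r^{2-\alpha}|\nu|^2). \tag{6.9}$$

So one admissible choice is $\Psi=CI^2r^{2-\alpha}(1+|\nu|)^{-d}|\nu|^2\phi_\alpha(\nu)$, which is integrable since $d\ge2$. Consequently

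$$\{Ev^2\}^{1/2}\le C\{\varepsilon_n+r^{d/2}(r/\lambda)^{1-\alpha/2}\}\|k\|_* . \tag{6.10}$$

For $k=k_2$, the vanishing moments give a better bound. If $|\nu|\le|\omega|\le1/\ell$, expanding the exponentials shows that

$$|B|\le CI\ell^{1-\alpha}|\nu|(\ell|\omega|)^{d+1}.$$

Use this bound there, and use (6.9) for $|\omega|>1/\ell$. We may then take

$$\Psi(\nu)=CI^2\begin{cases}\ell^{d+2-\alpha}|\nu|^2\phi_\alpha(\nu),&|\nu|\le1/\ell,\\ |\nu|^{-2d},&|\nu|>1/\ell.\end{cases}$$

Now $\int\Psi\le CI^2\ell^d\le C\ell^{2d}\|k_2\|_*^2$. Hence $U(k_2)$ has $Ev^2\le Cm^2$.

*Step 4: fluctuation of the lags.* It remains to control $\tilde A(\omega,\omega)-E\tilde A(\omega,\omega)$ for $U(k_2)$. Summing over scales directly would lose a logarithm, so we subtract a correction computed from $S_3$ and $S_4$.

Put $\tau=(2-\alpha)/(2d)\in(0,1/2)$. First suppose that $k$ is supported in $r/4\le|h|\le2r$, where $r\le C\ell$ and $N=r^d/\varepsilon_n^2\ge1$. By (6.8) and (6.1), the second term in $e$ for $U(k)$ is at most $C\varepsilon_n\|k\|_*$. Since $r/\lambda\le Cn^{-1/d}\le CN^{-1/d}$, (6.10) gives

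$$e\le C\varepsilon_nN^{1/2-\tau}\|k\|_* . \tag{6.11}$$

Split $k_2=\sum_{j\ge0}k^{(j)}$ over the shells $r_j/2<|h|\le r_j$, where $r_j=C\ell2^{-j}$. Let $N_j=r_j^d/\varepsilon_n^2$. Define the centered signed measure

$$\mu_j=(\eta^2V)^{-1}\sum_{x\in S_1\cap Q,\ y\in S_2}k^{(j)}(x-y)\,\mathrm{Dirac}_{x-y}-k^{(j)}(h)\,dh .$$

The fluctuation to be controlled is $\sum_j\int\{1-\cos(h\cdot\omega)\}\,d\mu_j(h)$.

If $N_j<1$, the triangle inequality and (6.1) bound the contribution of the $j$th term to $e$ by

$$C\int|h|^\alpha|k^{(j)}|\le CmN_j^{1/2}.$$

If $N_j\ge1$, take a smooth even probability density $\chi$ supported in $|h|\le1/4$. Put

$$u_j=r_jN_j^{-\tau/d},\qquad k_j'=\mu_j*\{u_j^{-d}\chi(\cdot/u_j)\}.$$

This kernel has mean zero and is supported in $r_j/4\le|h|\le2r_j$. By (6.8),

$$E\|k_j'\|_2^2\le C\varepsilon_n^2u_j^{-d}\|k^{(j)}\|_2^2=CN_j^{\tau-1}\|k^{(j)}\|_2^2 .$$

Subtract $U'(k_j')$, where $U'$ is formed from $S_3,S_4$. Applying (6.11) conditionally on $S_1,S_2$ shows that its variance term and its conditional fluctuation contribute at most $CmN_j^{-\tau/2}$. What remains of the $j$th fluctuation is

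$$\int\{1-\cos(h\cdot\omega)\}\,d\mu_j-\int\{1-\cos(h\cdot\omega)\}k_j'(h)\,dh=\{\hat\chi(u_j\omega)-1\}\int\cos(h\cdot\omega)\,d\mu_j .$$

By (6.8) and (6.1), this contributes at most $C\varepsilon_nu_j^\alpha\|k^{(j)}\|_2\le CmN_j^{-\alpha\tau/d}$.

The $N_j$ form a geometric sequence, so all these bounds sum to $Cm$. Thus $U(k_2)-\sum_{N_j\ge1}U'(k_j')$ has the required mean and has $e\le Cm$. This proves (6.5) and Theorem 4. ∎

### 6.4. Proof of Theorem 1

Let $G=1_{(-\infty,t]}$. There is no need to symmetrize $G$, because every $\delta$ below is even. Let $\Lambda=\log n$ if $\alpha=\alpha_d$, and $\Lambda=1$ otherwise. For $0\le j\le j_1=\lfloor d^{-1}\log_2n\rfloor$ and a large constant $C_1$, put

$$M_j=2^j/\ell,\qquad K_j=C_1M_j(\Lambda n2^{-jd})^{1/(2\alpha+d+1)},\qquad x_j=\ell^\alpha(\Lambda n)^{-\beta}2^{j(d\beta-\alpha)} .$$

Then $K_j\ge C_1M_j$, the $K_j$ increase geometrically, and

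$$M_jK_j^{-1-\alpha}\asymp x_j,\qquad\varepsilon_n^2M_j^{1-2\alpha}K_j^{d-1}\asymp\Lambda x_j^2,\qquad d\beta-\alpha=\frac{d-\alpha-2\alpha^2}{2\alpha+d+1}. \tag{6.12}$$

*Upper bound.* Let $\delta\in\mathcal V\cap\mathcal B$ have $J_n(\delta)\le1$. By Cauchy–Schwarz,

$$\Big|\int\hat k\delta\Big|\le\varepsilon_n\|kw\|_2\qquad(k\in L^2). \tag{6.13}$$

Write $G=\sum_{j=0}^{j_1}D_j+G*\kappa_{M_{j_1}}$, where

$$D_0=G-G*\kappa_{M_0},\qquad D_j=G*\kappa_{M_{j-1}}-G*\kappa_{M_j}\quad(j\ge1).$$

Since $\delta$ is even and has integral zero,

$$\delta*\kappa_M(\omega)=\int\delta(u)\{\tfrac12\kappa_M(\omega+u)+\tfrac12\kappa_M(\omega-u)-\kappa_M(\omega)\}\,du .$$

By (6.1), its $L^1$ norm is at most $CM^{-\alpha}$. The term $G*\kappa_{M_{j_1}}$ therefore contributes at most $C\ell^\alpha n^{-\alpha/d}$ to $\int G\delta$.

The function $G$ is constant on the open ball of radius $\min_i|\omega_i-t_i|$ about $\omega$. Hence

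$$|D_j(\omega)|\le C\sum_i(1+|\omega_i-t_i|/M_j)^{-2},\qquad\int_{|\omega|\le R}|D_j|\le CM_jR^{d-1}.$$

Let $H_j=D_j\,\hat q(\cdot/K_j)$. We have $|1-\hat q(u)|\le C\min(1,|u|)^4$, so summing over dyadic $R$ gives

$$\int|D_j-H_j|\phi_\alpha\le CM_jK_j^{-1-\alpha},\qquad\|H_j\|_2^2\le CM_jK_j^{d-1}.$$

For large $C_1$, the inverse transform of $H_j$ is supported in $c/M_j\le|h|\le C/M_j$ when $j\ge1$, and in $|h|\ge c\ell$ when $j=0$. These supports have bounded overlap, and $w\le CM_j^{-\alpha}$ on the $j$th. Applying (6.13) to $\sum_jH_j$ and using (6.12), we obtain

$$m_n(G)\le C\Big\{\ell^\alpha n^{-\alpha/d}+\sum_jx_j+\Big(\Lambda\sum_jx_j^2\Big)^{1/2}\Big\}.$$

If $\alpha<\alpha_d$, the sums are dominated by $x_{j_1}\asymp\ell^\alpha n^{-\alpha/d}$. If $\alpha>\alpha_d$, they are dominated by $x_0=\ell^\alpha n^{-\beta}$. If $\alpha=\alpha_d$, all the $x_j$ are equal, and the bound is $C\ell^\alpha n^{-\beta}(\log n)^{1-\beta}$.

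*Lower bound.* Choose two real Schwartz functions on $\mathbb R$. The first, $g$, is odd, has $\hat g$ supported in $1<|x|<2$, and has $\int_{-\infty}^0g>0$. The second, $g_0$, is even, has $\hat g_0$ compactly supported, and has $\int g_0>0$. Define

$$\delta_j(\omega)=K_j^{-d-\alpha}g(\omega_1/M_j)\,g(\omega_2/K_j)\prod_{i\ge3}g_0(\omega_i/K_j). \tag{6.14}$$

This function is even and has integral zero. There is a fixed $j_0$ such that, for $j\ge j_0$, both $|t|/M_j$ and $|t|/K_j$ are small. For such $j$, $\int G\delta_j\ge cx_j$.

The function $\sigma_{\delta_j}$ is bounded by $Cx_j$. It is supported where $1<M_j|h_1|<2$ and $|h_i|\le C/K_j$ for $i\ge2$. These supports are disjoint, and $w\ge M_j^{-\alpha}$ on the $j$th. By (6.12),

$$J_n(\delta_j)^2\le C\varepsilon_n^{-2}x_j^2M_j^{2\alpha-1}K_j^{1-d}\le C/\Lambda .$$

Moreover, $\delta_j$ and its derivatives of order at most $d$ are bounded by $CK_j^{-d-\alpha}(1+|\omega|/K_j)^{-d-3}$. Since the $K_j$ increase geometrically, any sum of distinct $\delta_j$ has $\|\cdot\|_\alpha\le C$.

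In the definition of $m_n(G)$, take a small multiple of $\delta_{j_1}$ if $\alpha<\alpha_d$, of $\delta_{j_0}$ if $\alpha>\alpha_d$, and of $\sum_{j=j_0}^{j_1}\delta_j$ if $\alpha=\alpha_d$. Each choice matches the upper bound, and Theorem 4 completes the proof. ∎

### 6.5. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Truncating at frequency $K$ and using (6.13) gives

$$m_n(G)\le\int_{|\omega|>K}|G|\phi_\alpha+C\varepsilon_n\ell^\alpha\|G1_{\{|\omega|\le K\}}\|_2 .$$

(i) For $G=\cos(h_0\cdot\omega)$, choose $K^{2\alpha+d}=n\ell^{-d-2\alpha}$. The bound is then $CK^{-\alpha}$.

For the lower bound, take $\delta=2K^{-\alpha}\cos(h_0\cdot\omega)\kappa_K(\omega)$. It has $\|\delta\|_\alpha\le C$ and

$$\sigma_\delta(h)=K^{-\alpha}\{\zeta(K(h-h_0))+\zeta(K(h+h_0))\}.$$

Thus $\sigma_\delta(0)=0$ and $\sigma_\delta(h_0)=K^{-\alpha}$. Also $J_n(\delta)^2\le Cn\ell^{-d-2\alpha}K^{-2\alpha-d}\le C$. Hence $m_n(G)\asymp K^{-\alpha}$.

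(ii) The even part of $1\{\omega_j\le t\}$ is $\frac12+\frac121\{|\omega_j|\le t\}$, and constants do not affect $m_n$. For either parameter, the upper bound becomes

$$C(K^{-1-\alpha}+\varepsilon_n\ell^\alpha K^{(d-1)/2}).$$

With $K^{2\alpha+d+1}=n\ell^{-d-2\alpha}$, this is $CK^{-1-\alpha}$.

For the lower bound, choose a real even $g_1$ with $\hat g_1\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\int_{-t}^tg_1>0$. Take

$$\delta=K^{-d-\alpha}g_1(\omega_1)\prod_{i\ge2}g_0(\omega_i/K).$$

Then $\|\delta\|_\alpha\le C$ and $J_n(\delta)^2\le Cn\ell^{-d-2\alpha}K^{-2\alpha-d-1}\le C$. Since $\int g_1=0$, this perturbation leaves $\int\phi$ and $F_2$ unchanged. It changes $F_1(t)$ by order $K^{-1-\alpha}$. Theorem 4 now gives both parts. ∎

*Proof of Theorem 3.* Let $K^{2\alpha+d}=\varepsilon_n^{-2}$.

For the lower bound, the covariance matrix of the data dominates $\varsigma^2\mathrm{Id}$. The divergence in Section 6.1 is therefore at most $C\epsilon^2\varepsilon_n^{-2}\|\sigma_\delta\|_2^2$. For $\rho(h_0)$, use the perturbation from the proof of Theorem 2(i), with the present $K$. For $\Phi^0(t)$, use (6.14) with $M_j=K_j=K$. Each has $\|\sigma_\delta\|_2^2\le CK^{-2\alpha-d}$ and changes the parameter by order $K^{-\alpha}$. The bound $c\lambda^{-d/2}$ persists because adding noise cannot reduce the minimax risk.

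For the upper bound, restrict $A$ to have zero diagonal, so that the errors add no bias. Replace $v(A)^2=\operatorname{tr}(A\Sigma A'\Sigma)$ by $\operatorname{tr}\{A(\Sigma+\mathrm{Id})A'(\Sigma+\mathrm{Id})\}$.

For even $G$, use the first statistic of Step 2 with $\hat k=(G1_{\{|\omega|\le K\}})*\kappa_{1/\lambda}$. Its bias, averaged over the sites, is $O(K^{-\alpha}+\lambda^{-d})$. Also $\|\hat k\|_\infty\le C$ and $\|k\|_2^2\le CK^d$. The additional terms satisfy

$$E\operatorname{tr}(AA')=\eta^{-2}V^{-1}\|k\|_2^2,$$

$$E\operatorname{tr}(A\Sigma A')+E\operatorname{tr}(A'\Sigma A)\le C\eta^{-1}V^{-1}(\|\hat k\|_\infty^2+\eta^{-1}\|k\|_2^2).$$

Thus (6.7) still holds, and the total error is $O(\lambda^{-d/2}+K^{-\alpha}+\varepsilon_nK^{d/2})$. This is the stated rate. It holds also for $G\equiv1$, and hence for the ratio. ∎

### 6.6. Proof of Corollary 1

By Theorem 4, the question is whether $m_n(G)=O(n^{-1/2})$.

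Suppose that it is, and let $\sigma_\delta$ be a nonzero even function in $C_c^\infty(\mathbb R^d\setminus\{0\})$. Then $\delta\in\mathcal V$ and $J_n(\delta)\to\infty$. For large $n$,

$$\Big|\int G\delta\Big|\le m_n(G)J_n(\delta)\le C\|\sigma_\delta/(|h|\wedge1)^\alpha\|_2,$$

with $C$ independent of $\delta$. The Riesz theorem gives (5.2).

Conversely, assume (5.2) and put

$$H(\omega)=\int k(h)\{\cos(h\cdot\omega)-1_{\{|h|\le1\}}\}\,dh.$$

This is the sum of an $L^2$ function and a function of size $O(|\omega|^\alpha)$. The inverse transform of $G-H$ is supported at the origin, so $G-H$ is an even polynomial. It is constant because $\alpha<2$. Hence $\int G\delta=\int k\sigma_\delta$ on $\mathcal V$, and $m_n(G)\le\varepsilon_n\|kw\|_2=O(n^{-1/2})$.

Finally, taking the second difference in (5.1) multiplies the inverse transform of $G$ by $2\{\cos(u\cdot h)-1\}$. If (5.1) holds, the product is in $L^2$ for almost every $|u|>1$. The inverse transform is then a function $k$ away from the origin. If instead (5.2) holds, the representation of $G$ as $H$ plus a constant identifies the product as $2\{\cos(u\cdot h)-1\}k$. In either case, Plancherel's theorem shows that (5.1) is a constant multiple of

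$$\int k(h)^2\int_{|u|>1}\{1-\cos(u\cdot h)\}^2\frac{du}{|u|^{d+2\alpha}}\,dh .$$

The inner integral is of exact order $(|h|\wedge1)^{2\alpha}$, so the two conditions are equivalent. ∎

## 7. Conclusions

For nondifferentiable Gaussian fields in class $\mathcal F$, observed exactly at random sites, the spectral distribution is easier to estimate than a correlation. Without infill, neither reaches the parametric rate. Corollary 1 identifies the estimating functions that do, and suggests bounded frequency sets as replacements for orthants.

We have assumed that $\alpha$ is known and less than two. Adaptation to $\alpha$ and efficient computation of $\hat A$ remain open. So does the differentiable case, where clusters of three or more sites may carry information that pairs do not.
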